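# Lot-Sizing with Time Windows and Arbitrary Capacities: Approximation Schemes and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single item lot-sizing in which every order has its own time window, windows may be nested, and capacities vary over time. For delivery time windows, with or without backlogging, we give a fully polynomial time approximation scheme (FPTAS) for arbitrary nonnegative nondecreasing production, storage and backlogging costs. For client-specific production time windows without backlogging, we give an FPTAS for the same production costs and for storage costs of bounded growth, such as concave costs. Here a single upper bound on stock rules out an FPTAS unless P = NP.

When orders have windows of both kinds, the uncapacitated problem with nonnegative fixed plus linear costs is already strongly NP-hard, and it has a polynomial time approximation scheme. For delivery windows with backlogging and nonnegative linear storage and backlogging costs, we also give two formulations. One is compact and tight for the uncapacitated problem, answering a question of Wolsey. The other is tight within a factor $1+\epsilon$ when the capacity and the unit production cost are constant.

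**Keywords:** lot-sizing, time windows, backlogging, approximation schemes, extended formulations

## 1 Introduction

In lot-sizing with time windows, the demand over periods $1,\dots,n$ takes the form of $K$ orders, where order $k$ has a quantity $D^k$ and a window $[b^k,e^k]$. A *production* window (Brahimi [3]) restricts when the order is made, and the order then waits in stock until $e^k$. A *delivery* window (Lee et al. [16]) restricts when it is handed over, so storage is needed only before $b^k$ and backlogging only after $e^k$. Following Wolsey [22], we write TWP and TWD for the two models, U, CC and C for no, constant and arbitrary capacities, LS and WW for general and Wagner-Whitin costs, and B for backlogging.

Wolsey [22] found tight formulations for WW-CC-TWP and WW-CC-TWD. He also treated general costs for windows that are not nested. He left open the complexity of LS-U-TWP and the formulation of delivery windows with backlogging. Hwang [13] settled the first question with a polynomial algorithm. Hwang and Jaruphongsa [14] solved LS-U-TWD, and Hwang et al. [15] solved the constant capacity problem with non-speculative costs and windows of either or both kinds.

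With arbitrary capacities, lot-sizing is NP-hard even without windows [9]. In that case van Hoesel and Wagelmans [12] gave an FPTAS, which Chubanov et al. [5] extended to all monotone costs and Paul and Williamson [20] to facility location with Monge costs. These schemes serve the demands in a fixed sequence, which is impossible when windows are nested.

Without backlogging and with Wagner-Whitin costs, windows can be expressed through order-specific linear storage costs. The approximation factors 2 for constant capacities [17] and 10 for arbitrary capacities [18] then apply. Such instances also fit the model with ranked storage costs that Even et al. [7] treat by dynamic programming. That is the closest earlier work, and we claim nothing new for this special case.

Our aim is to find out how much of the general theory of capacitated lot-sizing survives when windows are added. Cost functions are nonnegative and nondecreasing unless stated otherwise. We obtain the following results.

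i) LS-C-TWD-B has an FPTAS with no further assumption on the costs. Bounds on production, stock and backlog are all allowed.

ii) LS-C-TWP has an FPTAS if the storage costs satisfy $H_t(\lambda z)\le\lambda^\kappa H_t(z)$ for $\lambda\ge1$ and some fixed $\kappa$. With one stock upper bound there is no FPTAS unless P = NP.

iii) With both kinds of window, the uncapacitated problem with fixed plus linear costs is strongly NP-hard and its convex hull has no compact extended formulation. It has a polynomial time approximation scheme (PTAS).

iv) With fixed plus linear production costs and linear storage and backlogging costs, LS-U-TWD-B has a tight formulation of size $O(Kn^3)$. With constant capacity and constant unit production cost, there is a formulation tight within $1+\epsilon$ whose size is polynomial in the input length and $1/\epsilon$.

Results i) and ii) come from one dynamic program. Indexing subproblems by an interval and a threshold on the orders is an idea of Baptiste [1], also used in [7]. Optimizing a quantity for each value of the cost is familiar from [2, 12]. The new difficulty is that an interval exchanges stock and backlog with its neighbors at both ends, and these amounts are too large to enumerate. We treat them as capacities to be bought, and show that one exact number per subproblem is then enough.

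Section 2 develops this algorithm. Sections 3 and 4 apply it to production and delivery windows, and Section 5 treats the two together. Section 6 lists open questions.

## 2 Useful Results

Quantities are integers. For fixed plus linear costs and integer data this is no restriction, by network flow integrality. We write $(t,l]=\{t+1,\dots,l\}$, $x(t,l]=\sum_{u\in(t,l]}x_u$ and $z^+=\max(z,0)$, and we let
$$D(t,l]=\sum_{k:\ t<b^k\le e^k\le l}D^k,\qquad \bar D=D(0,n].$$

**Definition 1** *A* cost function *is a nondecreasing map $\mathbb Z_+\to\mathbb Z_+\cup\{\infty\}$ that can be evaluated in polynomial time. A finite cost function $H$ has* growth $\kappa\ge1$ *if $H(z')\le(z'/z)^\kappa H(z)$ whenever $1\le z\le z'$.*

Infinite values model capacities. Concave cost functions, including those with fixed charges, have growth 1.

### 2.1 Feasibility with Stock and Backlog

Let $x_t$, $s_t$ and $r_t$ denote production, stock and backlog, and let $v^k_t$ be the amount of order $k$ assigned to period $t\in[b^k,e^k]$. Throughout, $s_0=r_0=s_n=r_n=0$. Consider the system
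$$s_{t-1}-r_{t-1}+x_t=\sum_k v^k_t+s_t-r_t\quad\text{for }1\le t\le n\tag{1}$$
$$\sum_{t=b^k}^{e^k}v^k_t=D^k\quad\text{for }1\le k\le K,\qquad x,s,r,v\ge0.\tag{2}$$

**Proposition 1** *Let $(\bar x,\bar s,\bar r)\ge0$. The system (1)-(2) has a solution with $(x,s,r)\le(\bar x,\bar s,\bar r)$ if and only if*
$$\bar s_t+\bar x(t,l]+\bar r_l\ge D(t,l]\quad\text{for }0\le t<l\le n.\tag{3}$$
*For integer data, an integer solution is then found by one maximum flow computation.*

**Proof:** The system is a flow problem. There is an arc of capacity $\bar x_t$ from the source to period $t$, one of capacity $\bar s_t$ from $t$ to $t+1$, and one of capacity $\bar r_t$ from $t+1$ to $t$. Uncapacitated arcs lead to each order from the periods of its window.

A flow exists if and only if the capacity entering each set of nodes not containing the source is at least the demand in the set. If this capacity is finite, the set contains the whole window of each of its orders. Its periods split into maximal intervals $(t,l]$. Each contributes capacity $\bar s_t+\bar x(t,l]+\bar r_l$ and demand at most $D(t,l]$, with equality if all orders inside it are included. □

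Let $Z$ be the set of nonnegative integer vectors $(x,s,r)$ satisfying (3).

### 2.2 Shortfalls

Fix $x$ and $r$. For $d\le l$, let $\psi_d(l)=D(d,l]-x(0,l]-r_l$. For $0\le d\le i<j\le n$, define
$$E_d(i,j)=\max_{i<l\le j}\psi_d(l)-\psi_d(i),$$
$$\Gamma_d(i,j)=\sum_{k:\ b^k\le d,\ i<e^k\le j}D^k,\qquad \Omega_d(i,j)=E_d(i,j)^++\Gamma_d(i,j).$$

When $r=0$, $E_d(i,j)^+$ is the amount by which the periods in $(i,j]$ fall short of meeting the due dates of the orders with $b^k>d$ and $e^k\in(i,j]$. In general $E_d(i,j)$ depends only on $x_{i+1},\dots,x_j$ and $r_i,\dots,r_j$. The constraints (3) can be written as
$$s_t+r_t\ge E_t(t,n)\quad\text{for }0\le t<n.\tag{4}$$

**Observation 1** *Let $d'\le d\le i<j$.*

*i) $0\le E_{d'}(i,j)-E_d(i,j)\le\Gamma_d(i,j)-\Gamma_{d'}(i,j)$. If $j$ maximizes $\psi_d$ on $(i,j]$, then it also maximizes $\psi_{d'}$ there, and the upper bound is attained.*

*ii) For $i<m<j$, $E_d(i,j)\le E_d(i,m)+E_d(m,j)^+$, with equality if $m$ maximizes $\psi_d$ on $(i,m]$.*

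**Proof:** Replacing $d$ by $d'$ increases $\psi_d(l)-\psi_d(i)$ by the quantity of the orders with $d'<b^k\le d$ and $i<e^k\le l$. This amount is nonnegative and nondecreasing in $l$, which gives i). Part ii) is the inequality
$$\max_{(i,j]}\psi_d\le\max_{(i,m]}\psi_d+\Big(\max_{(m,j]}\psi_d-\psi_d(m)\Big)^+,$$
which is an equation when $\max_{(i,m]}\psi_d=\psi_d(m)$. □

If $j$ maximizes $\psi_d$ on the closed interval $[i,j]$, then also $E_d(i,j)\ge0$. As $\Gamma_d$ is additive over intervals, taking positive parts gives the following.

**Observation 2** *i) $\Omega_{d'}(i,j)\le\Omega_d(i,j)$ for $d'\le d$, with equality if $j$ maximizes $\psi_d$ on $[i,j]$.*

*ii) $\Omega_d(i,j)\le\Omega_d(i,m)+\Omega_d(m,j)$, with equality if $m$ maximizes $\psi_d$ on $[i,m]$.*

### 2.3 A Dynamic Program

Suppose that each of the variables $x_t,s_t,r_t$ is restricted to a finite list. We introduce further variables $w_t$, with $w_n=0$, to serve as upper bounds on $\Omega_0(t,n)=E_0(t,n)^+$. For a parameter $\rho>1$, they take values in the grid
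$$W_\rho=\{0\}\cup\{\lfloor\rho^a\rfloor:a=0,1,2,\dots\}.$$
This grid meets $[z,\rho z]$ for every integer $z\ge0$. The values of the variables have nonnegative integer prices $\hat F_t(x_t)$, $\hat G_t(s_t)$, $\hat B_t(r_t)$ and $\hat H_t(w_t)$.

**Definition 2** *A* state *is a tuple $(d,i,j;r_i,r_j,w_j)$ with $0\le d\le i<j\le n$. A* derivation *of a state has a price and a value, and is built by the following rules.*

*Start.* For any listed $x_{i+1}$, derive $(i,i,i+1;r_i,r_{i+1},w_{i+1})$ with price $\hat F_{i+1}(x_{i+1})$ and value $r_i+D(i,i+1]-x_{i+1}-r_{i+1}$.

*Release.* From a derivation of $(d,i,j;r_i,r_j,w_j)$ with $d\ge1$ and value $E$, derive $(d-1,i,j;r_i,r_j,w_j)$ with value $E+\Gamma_d(i,j)-\Gamma_{d-1}(i,j)$. If $d=i$, one must choose a listed $s_i$ with $s_i+r_i\ge E$ and add $\hat G_i(s_i)$ to the price. If $d<i$, the rule requires $E\le0$ and leaves the price unchanged.

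*Join.* Take derivations of $(d,i,m;r_i,r_m,w_m)$ and $(d,m,j;r_m,r_j,w_j)$ with prices $c',c''$ and values $E',E''$, such that
$$w_m\ge w_j+(E'')^++\Gamma_d(m,j).\tag{5}$$
Derive $(d,i,j;r_i,r_j,w_j)$ with price $c'+c''+\hat B_m(r_m)+\hat H_m(w_m)$ and value $E'+(E'')^+$.

*A derivation is* complete *if its state is $(0,0,n;0,0,0)$ and its value is at most 0.*

A derivation fixes $x_t$ and $w_t$ for $i<t\le j$, $r_t$ for $i\le t\le j$, and $s_t$ for $i\le t<j$ with $t>d$. The price of a complete derivation counts the price of each variable exactly once.

**Proposition 2** *A derivation of $(d,i,j;r_i,r_j,w_j)$ with value $E$ satisfies*
$$E_d(i,j)\le E\tag{6}$$
$$E_t(t,j)\le s_t+r_t\quad\text{for }i\le t<j,\ t>d\tag{7}$$
$$E_t(i,j)\le0\quad\text{for }d<t<i\tag{8}$$
$$w_j+\Omega_d(t,j)\le w_t\quad\text{for }i<t<j.\tag{9}$$
*In particular a complete derivation gives $(x,s,r)\in Z$ with $w_t\ge E_0(t,n)^+$ for $1\le t<n$.*

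**Proof:** We use induction on the derivation. After Start, (6) is an equation and the other conditions are vacuous.

Release preserves (6) by Observation 1 i) and (9) by Observation 2 i). Lowering $d$ to $d-1$ creates one new condition, the case $t=d$ of (7) or (8). It follows from (6) and the test in the rule.

Now consider Join. Observation 1 ii) gives (6). Condition (8) for the right part says that $E_t(m,j)\le0$ for $d<t<m$. So by Observation 1 ii), such $t$ satisfy
$$E_t(t,j)\le E_t(t,m)\ \text{ if }t\ge i,\qquad E_t(i,j)\le E_t(i,m)\ \text{ if }t<i.$$
Thus (8), and (7) for $t<m$, are inherited from the left part. Condition (7) for $t\ge m$ is inherited from the right part, as is (9) for $t>m$. For $t=m$, (9) follows from (5) and from (6) for the right part. For $i<t<m$,
$$w_t\ge w_m+\Omega_d(t,m)\ge w_j+\Omega_d(m,j)+\Omega_d(t,m)\ge w_j+\Omega_d(t,j).$$

For a complete derivation, (6) and (7) give (4). □

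Conversely, every listed point of $Z$ has a derivation in which no value is overestimated.

**Proposition 3** *Every $(x,s,r)\in Z$ with values in the lists has a complete derivation in which $w_t\le\rho^nE_0(t,n)^+$ for $1\le t<n$.*

**Proof:** We prove a stronger claim. Suppose that $(d,i,j)$ satisfies (8), and let $w_j\in W_\rho$. Then $(d,i,j;r_i,r_j,w_j)$ has a derivation using the given $(x,s,r)$, with value exactly $E_d(i,j)$ and with
$$w_t\le\rho^{\,j-t}\big(w_j+\Omega_d(t,j)\big)\quad\text{for }i<t<j.\tag{10}$$
The proposition is the case $(0,0,n)$ with $w_n=0$, since $E_0(0,n)\le0$ by (4).

The induction is on $j-i$, and then on $i-d$. If $d=i$ and $j=i+1$, use Start. Otherwise let $m=i+1$ if $d=i$, and let $m$ be a maximizer of $\psi_{d+1}$ on $(i,j]$ if $d<i$. In both cases $m$ maximizes $\psi_d$ on $(i,m]$, in the second case by Observation 1 i).

*Case 1: $m=j$.* Then $d<i$. Apply the claim to $(d+1,i,j)$ and then use Release. Its test holds by (4) if $d+1=i$, and by (8) if $d+1<i$. As $j$ maximizes $\psi_{d+1}$ on $(i,j]$, the new value is exact by Observation 1 i). Observation 2 i) gives $\Omega_d(t,j)=\Omega_{d+1}(t,j)$ for $i<t<j$, so (10) is preserved.

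*Case 2: $m<j$.* The triple $(d,i,m)$ satisfies (8) because $E_t(i,m)\le E_t(i,j)$. For $(d,m,j)$, condition (8) is vacuous if $d=i$. If $d<i$, Observation 1 i) and the choice of $m$ give
$$E_t(m,j)\le E_{d+1}(m,j)\le0\quad\text{for }d<t<m.$$
Let $w_m$ be the least element of $W_\rho$ that is at least $w_j+\Omega_d(m,j)$. Apply the claim to both triples. Then (5) holds, so we can use Join, and the value is exact by Observation 1 ii).

Inequality (10) is immediate for $t\ge m$. For $i<t<m$, the equality case of Observation 2 ii) gives
$$w_t\le\rho^{\,m-t}\big(w_m+\Omega_d(t,m)\big)\le\rho^{\,m-t+1}\big(w_j+\Omega_d(t,j)\big),$$
and $m-t+1\le j-t$. □

Every test in Definition 2 is an upper bound on a value, and every new value is nondecreasing in the old ones. So it suffices to keep a derivation of least value for each state and each price. The states can be processed by increasing $j-i$ and then by decreasing $d$. Counting the applications of Join gives the running time.

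**Observation 3** *Suppose that all lists have at most $N+1$ elements, those for the $r_t$ at most $R$, and that $W_\rho$ is truncated to $W$ elements. A cheapest complete derivation among those of price at most $N$ can be found in $O(n^4N^2R^3W^2)$ arithmetic operations.*

### 2.4 An Approximation Scheme

For cost functions $F_t,G_t,B_t,H_t$, consider the problem
$$\min\Big\{\sum_{t=1}^nF_t(x_t)+\sum_{t=1}^{n-1}\big[G_t(s_t)+B_t(r_t)+H_t(E_0(t,n)^+)\big]:(x,s,r)\in Z\Big\}.\tag{11}$$

**Theorem 4** *Problem (11) has an FPTAS in each of the following cases:*

*a) $H_t=0$ for all $t$;*

*b) $r$ is fixed at 0, and all $H_t$ have growth $\kappa$ for a fixed $\kappa$.*

**Proof:** Let $0<\epsilon\le1$, and suppose that the optimal value $V$ is finite. There is an optimal solution $(x^*,s^*,r^*)$ with all entries at most $\bar D$, since truncating at $\bar D$ preserves (3) and in case b) does not change $E_0(t,n)^+$. So $V$ is at most the sum of the largest finite values of the cost functions on $[0,\bar D]$, which binary search finds.

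We run the procedure below for $T=1,2,4,\dots$ until $T$ reaches this bound, and return the best solution found. If none is found, the problem is infeasible. It suffices to analyze the run with $V\le T\le2V$, or any run if $V=0$.

Let
$$\eta=\frac{\epsilon T}{16n},\qquad N=\lceil24n/\epsilon\rceil+4n,\qquad\rho=1+\frac{\epsilon}{4n\kappa}.$$
Take prices $\hat F_t=\lceil F_t/\eta\rceil$, and similarly for the other functions. For each of $x_t,s_t,r_t$ and each $c=0,\dots,N$, list the largest admissible integer in $[0,\bar D]$ of price at most $c$, if there is one. In case a), omit $w$ and the test (5). In case b), truncate $W_\rho$ at $2\bar D$. Then apply Observation 3.

Raise each entry of $(x^*,s^*,r^*)$ to the listed value of the same price. The point stays in $Z$. In case b) only $x$ and $s$ change, so $E_0(t,n)^+$ does not exceed its original value $w_t^*$. Proposition 3 gives a complete derivation with $w_t\le\rho^nw^*_t\le2\bar D$, and hence
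$$H_t(w_t)\le\rho^{n\kappa}H_t(w^*_t)\le(1+\epsilon/2)H_t(w^*_t).$$
At most $4n$ terms are rounded up, so the price of this derivation is at most $(1+\epsilon/2)V/\eta+4n\le N$. It is 0 if $V=0$.

By Proposition 2, a cheapest complete derivation gives a point of $Z$ whose cost is at most $\eta$ times its price. This is 0 if $V=0$. Otherwise it is at most
$$(1+\epsilon/2)V+\epsilon T/4\le(1+\epsilon)V.$$
Once the lists are built, a run takes $O(n^9\epsilon^{-5})$ operations in case a) and $O(n^8\epsilon^{-4}\log^2(2\bar D))$ in case b). □

## 3 Production Time Windows

### 3.1 Arbitrary Capacities and General Costs: LS-C-TWP

Let $z^k_t$ be the amount of order $k$ made in period $t\in[b^k,e^k]$, and let $w_t$ be the stock at the end of period $t$. The problem is
$$\min\ \sum_{t=1}^nF_t(x_t)+\sum_{t=1}^{n-1}H_t(w_t)\tag{12}$$
$$w_t=x(0,t]-D(0,t],\qquad x_t=\sum_kz^k_t\quad\text{for }1\le t\le n\tag{13}$$
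$$\sum_{t=b^k}^{e^k}z^k_t=D^k\quad\text{for }1\le k\le K,\qquad z\ge0.\tag{14}$$

In this section $r=0$, so $E_0(t,n)=\max_{l>t}\big(D(0,l]-D(0,t]-x(t,l]\big)$. The next statement is the counterpart, for arbitrary capacities, of the relaxation used in [22].

**Proposition 5** *Every solution of (13)-(14) has $(x,0,0)\in Z$ and $w_t\ge E_0(t,n)^+$. Conversely, given $(\bar x,0,0)\in Z$, one can find in polynomial time a solution with $x\le\bar x$ and $w_t\le E_0(t,n)^+$, where the shortfall is computed from $\bar x$.*

**Proof:** The first statement follows from (13)-(14) and $w\ge0$. For the converse, Proposition 1 with $\bar s=\bar r=0$ shows that solutions with $x\le\bar x$ exist. Find one maximizing $\sum_t t\,x_t$ by a minimum cost flow computation.

If $w_u>0$, some unit made by period $u$ is due after $u$. Then $x_{u+1}=\bar x_{u+1}$, for otherwise that unit could be moved to period $u+1$. Now suppose that $w_t>0$, and let $l>t$ be the first period with $w_l=0$. All periods in $(t,l]$ are at their bounds, so $w_t=D(0,l]-D(0,t]-\bar x(t,l]\le E_0(t,n)$. □

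So (12)-(14) has the same optimal value as (11) with $s=r=0$, and a solution of the latter gives a plan of no greater cost. Theorem 4 b) applies.

**Theorem 6** *LS-C-TWP has an FPTAS for arbitrary production cost functions and storage cost functions of fixed growth $\kappa$.*

### 3.2 An Upper Bound on Stock

Stock upper bounds on their own are equivalent to production windows that are not nested [22]. When they are added to nested windows, the growth condition fails, and so does Theorem 6. The proof follows the pattern of the corresponding result for two-dimensional knapsack problems [11].

**Theorem 7** *Unless P = NP, LS-C-TWP with an upper bound on the stock in one period has no FPTAS, even when the only costs are set-up costs.*

**Proof:** Given positive integers $a_1,\dots,a_{2m}$ with sum $2A$, it is NP-complete to decide whether some $m$ of them sum to $A$ [10]. Let $N=2m$, $n=2N$ and $M=6A+1$. *Stage* $i$, for $1\le i\le N$, consists of

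- a left period $N+1-i$, with capacity $M+2a_i$ and set-up cost $N+1-i$;
- a right period $N+i$, with capacity $M+a_i$ and set-up cost $N+2-i$.

Order $i$ has window $[N+1-i,N+i]$ and quantity $M$, except that order $N$ has quantity $M+3A$. We impose $w_N\le mM+2A$. As no order is due by period $N$, this says that the right periods produce at least $mM+A$.

Take a feasible plan. Let $n_i$ be its number of set-ups in stages $1,\dots,i$, and let $S$ be the set of stages whose right period is set up. Since $M>6A$, the first $i$ orders force $n_i\ge i$, and the stock bound forces $|S|\ge m$. The cost is therefore
$$\sum_{i=1}^Nn_i+|S|\ge N(N+1)/2+m.\tag{15}$$

If equality holds, each stage has exactly one set-up and $|S|=m$. The capacity in the right periods is $mM+\sum_{i\in S}a_i$, so $\sum_{i\in S}a_i\ge A$. The total capacity is $NM+4A-\sum_{i\in S}a_i$ and the total demand is $NM+3A$, so $\sum_{i\in S}a_i\le A$.

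Conversely, given such a set $S$, produce at capacity in the right periods of the stages in $S$ and in the left periods of the others. Stage $i$ gives $M$ units to order $i$ and the rest to order $N$. This plan is feasible and attains (15). Costs are integers and the bound in (15) is $O(N^2)$, so an FPTAS would decide whether it is attained. □

## 4 Delivery Time Windows

### 4.1 Arbitrary Capacities and General Costs: LS-C-TWD-B

The problem is to minimize $\sum_{t=1}^nF_t(x_t)+\sum_{t=1}^{n-1}[G_t(s_t)+B_t(r_t)]$ over the integer solutions of (1)-(2). Backlogging is excluded by taking $B_t(z)=\infty$ for $z>0$.

**Theorem 8** *LS-C-TWD-B has an FPTAS for arbitrary production, storage and backlogging cost functions.*

**Proof:** By Proposition 1, every plan gives a point of $Z$ of the same cost. As the costs are nondecreasing, every point of $Z$ gives, in polynomial time, a plan of no greater cost. Apply Theorem 4 a). □

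In contrast with Theorem 7, any number of bounds on stock and backlog may be present.

### 4.2 The Uncapacitated Case: LS-U-TWD-B

We now take the objective $\sum_t(q_ty_t+p_tx_t+h_ts_t+\beta_tr_t)$, with $h,\beta\ge0$, set-up variables $y_t\in\{0,1\}$ and $x_t\le\bar Dy_t$. Here $p$ and $q$ may have any sign. We split the horizon recursively at set-up periods, in the spirit of the interval recursions of [13, 14], and turn the recursion into a linear program as in Martin et al. [19].

A *cell* is a set $S\subseteq\{0,\dots,n+1\}$ with two or three elements. Order $k$ *belongs to* $\{i,j\}$ if $i<b^k\le e^k<j$, and to $\{i,m,j\}$ if $i<b^k\le m\le e^k<j$. There is a variable $\lambda_S\ge0$ for each cell. For each order $k$ belonging to $S$ and each $u\in S\cap[1,n]$, there is a variable $\mu^k_{Su}\ge0$. The constraints are
$$\lambda_{\{i,j\}}+\sum_{i<m<j}\lambda_{\{i,m,j\}}=\delta_{ij}+\sum_{l>j}\lambda_{\{i,j,l\}}+\sum_{l<i}\lambda_{\{l,i,j\}}\quad\text{for }0\le i<j\le n+1\tag{16}$$
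$$\sum_u\mu^k_{Su}=\lambda_S\quad\text{whenever }k\text{ belongs to }S\tag{17}$$
$$\sum_{i<t<j}\lambda_{\{i,t,j\}}\le y_t\le1,\qquad z^k_t=D^k\sum_S\mu^k_{St}\quad\text{for all }k,t\tag{18}$$
$$x_t=\sum_kz^k_t,\qquad s_t=\sum_{k:b^k>t}\ \sum_{u\le t}z^k_u,\qquad r_t=\sum_{k:e^k\le t}\ \sum_{u>t}z^k_u\quad\text{for all }t,\tag{19}$$
where $\delta_{ij}=1$ if $(i,j)=(0,n+1)$ and $\delta_{ij}=0$ otherwise.

**Theorem 9** *For $h,\beta\ge0$, the linear program over (16)-(19), which has size $O(Kn^3)$, solves LS-U-TWD-B.*

**Proof:** First we show that every feasible point is an average of plans. Start with the pair $(0,n+1)$. When a pair $(i,j)$ is reached, select $\{i,j\}$ or one of the cells $\{i,m,j\}$, with probabilities proportional to $\lambda$. In the first case stop. In the second, set up period $m$ and continue with $(i,m)$ and $(m,j)$. By (16) and induction on decreasing $j-i$, cell $S$ is selected with probability $\lambda_S$.

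Each order belongs to exactly one selected cell $S$, found by following its window down the recursion. Make the order in period $u$ with probability $\mu^k_{Su}/\lambda_S$, and assign it to the period of its window nearest to $u$. Period $u$ has been set up. Finally add random set-ups to bring their probabilities up to $y$. The expectation of this plan is the given point.

It remains to show that some optimal plan is represented. Let $\operatorname{dist}(u,t)$ be the cost of carrying a unit from $u$ to $t$, in stock or in backlog. A unit of order $k$ made in $u$ costs at best $p_u+\min_{t\in[b^k,e^k]}\operatorname{dist}(u,t)$. Fix an optimal $y$, and let $O$ be a minimal set of set-up periods containing a cheapest set-up period for every order. For distinct $u,t\in O$,
$$p_t<p_u+\operatorname{dist}(u,t),\tag{20}$$
since otherwise $t$ could be dropped, by the triangle inequality.

Split each pair $(i,j)$ at a period of $O$ strictly between $i$ and $j$ with least $p$, as long as there is one. Consider an order whose selected cell has ends $i<j$. By (20), it prefers $i$ to every earlier period of $O$, and $j$ to every later one. If $O$ has periods between $i$ and $j$, the middle element of the cell is at least as good as any of them, since it lies in the window and has least $p$. So the cell contains a cheapest period for the order. □

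**Corollary 10** *The convex hull of the solutions of LS-U-TWP in the $(x,w,y)$ space has an extended formulation of size $O(n^3)$.*

**Proof:** Keep $\mu^k_{Su}$ only for $u\in[b^k,e^k]$, and replace (19) by (13). Then $u$ must be the middle element of $S$, so $\mu$ and $z$ can be eliminated. Every feasible point is again an average of plans. By (13), any linear objective can be written as $px+qy$ plus a constant. Splitting at set-up periods of least $p$ represents an optimal plan. □

### 4.3 Constant Capacity and Wagner-Whitin Costs: WW-CC-TWD-B

Suppose that the capacity is an integer $C$, the unit production cost is constant, and $h,\beta\ge0$. By Proposition 1, the problem is to minimize $hs+\beta r+qy$ over
$$Y^B=\{(s,r,y):\ s,r\ge0,\ y\in\{0,1\}^n,\ s_t+Cy(t,l]+r_l\ge D(t,l]\text{ for }0\le t<l\le n\},$$
where $s$ and $r$ may be taken real. For windows of length one, compact tight formulations are due to Van Vyve [21].

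Put $Y_t=y(0,t]$, $\xi_t=CY_t-s_t$ and $\zeta_t=CY_t+r_t$. The constraints become
$$\zeta_l-\xi_t\ge D(t,l],\qquad\xi_t\le CY_t\le\zeta_t,\qquad0\le CY_t-CY_{t-1}\le C,\tag{21}$$
with $\xi_0=\zeta_0=Y_0=0$, $\xi_n=\zeta_n=CY_n$ and $Y$ integer. After division by $C$, these are difference constraints with some integer variables. Zambelli [23] has shown that linear optimization over such sets is strongly polynomial, so the same holds for WW-CC-TWD-B. For a formulation, we apply the discretization idea of Conforti et al. [6] on a geometric grid.

**Theorem 11** *For $0<\epsilon\le1$ there is a polyhedron $Q\supseteq\operatorname{conv}(Y^B)$, independent of the costs and with an extended formulation of size $O(n^3\epsilon^{-1}\log(2\bar D))$, such that*
$$(s,r,y)\in Q\ \text{ implies }\ ((1+\epsilon)s,(1+\epsilon)r,y)\in\operatorname{conv}(Y^B).$$

**Proof:** Let $\Lambda=\{Cj\pm g:0\le j\le n,\ g\in W_{1+\epsilon},\ g\le2\bar D\}$, and let $Y'$ consist of the points of $Y^B$ with all $\xi_t,\zeta_t\in\Lambda$.

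For each variable $\chi$ among $\xi_t,\zeta_t,CY_t$ and each of its admissible values $a$, introduce the indicator of $\chi\ge a$. The indicators of $\chi$ are nonincreasing in $a$, the first equals 1, and $\chi$ is a linear function of them. A constraint $\chi\ge\chi'+\gamma$ of (21) says that, for each $a$, the indicator of $\chi'\ge a$ is at most that of $\chi\ge a'$. Here $a'$ is the least admissible value of $\chi$ that is at least $a+\gamma$. If there is no such value, the first indicator is 0. This system is totally unimodular, so it is an extended formulation of $\operatorname{conv}(Y')$ of size $O(n^2|\Lambda|)$.

Let $P\subseteq\operatorname{conv}(Y^B)$ be obtained from $\operatorname{conv}(Y')$ by allowing $s_t$ and $r_t$ to increase for $1\le t<n$. Define
$$Q=\{(s,r,y):((1+\epsilon)s,(1+\epsilon)r,y)\in P\}.$$
For fixed $y$, the constraints on $(s,r)$ have the incidence matrix of a bipartite graph. Their vertices are therefore integer, with entries at most $\bar D$. Rounding a vertex up to $W_{1+\epsilon}$ gives a point of $Y'$ and multiplies each entry by at most $1+\epsilon$. Hence $Y^B\subseteq Q$. □

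## 5 Production and Delivery Time Windows Together

Now order $k$ has a production window $[a^k,e^k]$ and a delivery window $[b^k,e^k]$, with $a^k\le b^k$. A unit made in period $t$ is delivered in $\max(t,b^k)$ and costs $p_t+\sum_{u=t}^{b^k-1}h_u$. There are set-up costs $q_t$ and no capacities, and $p,q,h\ge0$. We call this problem LS-U-TWPD. It reduces to LS-U-TWD if all $a^k=1$ and to LS-U-TWP if all $b^k=e^k$, and both of these are polynomial.

### 5.1 Complexity

The reduction encodes the edges of a subdivided graph by pairs of periods. It resembles the geometric constructions of Chan and Grant [4].

**Theorem 12** *LS-U-TWPD is strongly NP-hard, even with constant set-up and storage costs. It has no FPTAS unless P = NP.*

**Proof:** We reduce from vertex cover [10]. Given a graph $G$ with $m$ edges, let $N$ be the larger of $2m$ and the number of vertices. Take $n=4N$, $h_t=1$, $q_t=q=2m+1$ and
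$$p_t=\begin{cases}2t&\text{if }t\le N\\3N+1&\text{if }N<t\le3N\\6N+1-t&\text{if }t>3N.\end{cases}$$

Identify the vertices with distinct periods in $(3N,4N]$. Replace the $j$-th edge $\{v,v'\}$ by the path $v,\,2j-1,\,2j,\,v'$, obtaining a graph $G'$. Covering this path takes one inner vertex if $v$ or $v'$ is chosen, and two otherwise. So the vertex cover numbers satisfy $\tau(G')=\tau(G)+m$.

For each edge $\{2j-1,2j\}$, create a *short* order of quantity 1 with both windows equal to $[2j-1,2j]$. It forces a set-up at one end of the edge, and its two possible costs differ by 2.

For each other edge $\{t,l\}$, with $t\le N$ and $l>3N$, create a *long* order of quantity $q$. Its production window is $[t,l]$, and its delivery window is $[b,l]$ with $b=6N+1-t-l\in(N,3N)$. A unit made in $u\in[t,l]$ costs

- $b+u$ if $u\le N$;
- at least $3N+1$ if $N<u\le3N$;
- $6N+1-u$ if $u>3N$.

The minimum is $6N+1-l\le3N$. It is attained exactly at $u=t$ and $u=l$, and every other period costs at least one more.

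Let $V_0$ be the sum over all orders of their least possible variable cost. Setting up a minimum vertex cover of $G'$ costs at most $V_0+q\tau(G')+2m$. Conversely, take a plan with set-up set $O$, and suppose that $i$ long orders have neither end in $O$. Its cost is at least $V_0+q(|O|+i)$, and $|O|+i\ge\tau(G')$. So the optimal value $V$ satisfies $\lfloor(V-V_0)/q\rfloor=\tau(G')$. All the data, and $V$ itself, are polynomially bounded integers, which gives both statements. □

**Corollary 13** *The convex hull of the solutions of LS-U-TWPD has no extended formulation of polynomial size.*

**Proof:** In the instance above, take the face on which $y_{2j-1}+y_{2j}=1$ for all $j$. There the cost of the short orders is linear in $y$, so the variable cost of the long orders is also a linear function. Its minimizers form a face whose projection on the variables $y_v$ is the vertex cover polytope of $G$. This is affinely equivalent to the stable set polytope, which for some graphs has superpolynomial extension complexity [8]. □

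### 5.2 An Approximation Scheme

**Theorem 14** *LS-U-TWPD with $p,q,h\ge0$ has a PTAS.*

**Proof:** Let $0<\epsilon\le1/2$. Round each positive $p_t$ up to a power of $1+\epsilon$. Let $\pi_1<\dots<\pi_m$ be the distinct rounded costs, and let $\pi_{m+1}=\infty$.

For a set-up set $O$, let $O_i=\{t\in O:p_t\le\pi_i\}$. Let $\sigma^k_i$ be the unit storage cost of order $k$ when it is made in the last period of $O_i\cap[a^k,e^k]$, or $\infty$ if there is none. Then $\sigma^k_i$ is nonincreasing in $i$, and the least unit cost of the order is $c^k=\min_i(\pi_i+\sigma^k_i)$.

Let $j(i)$ be the largest $j\le i$ with $\pi_j\le\epsilon\pi_i$, or 1 if there is none. Then $i-j(i)\le L=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil$. Define
$$c^k_i=\min_{j(i)\le j\le i}(\pi_j+\sigma^k_j),\qquad\tilde c^k=\pi_1+\sum_{i=1}^m\operatorname{length}\{\theta\in[\pi_i,\pi_{i+1}):\theta<c^k_i\}.$$

We claim that $c^k\le\tilde c^k\le c^k/(1-\epsilon)$. The first inequality holds because $c^k_i\ge c^k$. For the second, take $\theta\in[\pi_i,\pi_{i+1})$ with $\theta\ge c^k/(1-\epsilon)$, and let $j^*$ attain $c^k$. Then $j^*\le i$. If $j^*\ge j(i)$, we have $c^k_i=c^k\le\theta$. Otherwise
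$$c^k_i\le\pi_{j(i)}+\sigma^k_{j^*}\le\epsilon\theta+c^k\le\theta.$$
So $\theta$ does not contribute to $\tilde c^k$, which proves the claim.

It remains to minimize $\sum_{t\in O}q_t+\sum_kD^k\tilde c^k$ exactly. The points of $O_i\cup\{0\}$ are the left ends of a partition of $[0,n]$ into *level $i$ intervals*. Level 0 is the whole of $[0,n]$, and each level refines the previous one. The $i$-th term of $\tilde c^k$ depends only on the left ends of the intervals containing $e^k$ at levels $j(i),\dots,i$. Charge it, multiplied by $D^k$, to the level $i$ interval containing $e^k$. Charge each set-up to the first interval of which it is the left end.

A state consists of a level $i$, an interval, and the left ends of its ancestors at the preceding $L$ levels. It determines the charge to that interval. The least total charge to the descendants is found by a shortest path computation, whose nodes are the possible cut points of unit cost $\pi_{i+1}$ and whose arcs are states of level $i+1$. There are $n^{O(L)}$ states, and the approximation ratio is at most $(1+\epsilon)/(1-\epsilon)$. □

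## 6 Concluding Remarks

The running times in Theorem 4 are too large for direct use inside a Lagrangian or column generation method, and we have not tried to reduce them.

Three approximation questions remain. Theorem 6 does not cover production windows with backlogging, because raising $r_t$ to a listed value can increase the bound on the stock. We do not know whether production windows with arbitrary storage costs admit a PTAS. The same question is open for windows of both kinds in the presence of capacities.

Finally, Theorem 11 is only approximate. Although WW-CC-TWD-B is polynomially solvable, we have not determined whether $\operatorname{conv}(Y^B)$ has an exact extended formulation of polynomial size.
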